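# Minimax Saddle Points of Nonconvex Hamiltonians: Saddle Paths for Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a minimax saddle point of a strictly concave–convex Hamiltonian is also a saddle point of the dynamics. We prove existence theorems of this kind with no convexity or concavity. Let $H-sW$, $0\le s\le 1$, be locally Lipschitz Hamiltonians with a common minimax saddle point, where $W$ vanishes at that point and is positive elsewhere. Under growth conditions at infinity, and for almost every $s$, almost every state in $R^n$ is the start of a trajectory converging to the saddle point. Exceptional values of $s$ do occur. If the family is smooth and $W$ is nondegenerate, then for almost every $s$ the initial costate can be chosen as a gradient, and almost any two states are joined by exponential turnpike trajectories. For a single Hamiltonian whose minimum in the costate is strict, we prove an approximate global theorem under differentiability and growth conditions, and an exact local theorem when no other complete trajectory of the same energy lies nearby.

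## 1. Introduction

Let $G$ be a locally Lipschitz function of $z=(x,p)\in R^n\times R^n$. A *trajectory* of $G$ is a locally absolutely continuous solution of

$$(-\dot p(t),\dot x(t))\in\partial G(x(t),p(t))\quad\text{a.e.},\tag{1}$$

where $\partial$ is Clarke's generalized gradient (Ref. 1). We suppose that $G$ has a minimax saddle point. After a translation and the subtraction of a constant, this means that

$$G(x,0)\le 0\le G(0,p)\quad\text{for all }x,p.\tag{2}$$

Let $K_+(G)$ be the set of initial points of trajectories tending to the origin as $t\to+\infty$. Define $K_-(G)$ in the same way with $t\to-\infty$.

Rockafellar (Ref. 2) proved that, if $G$ is strictly concave in $x$ and strictly convex in $p$, then $K_+$ and $K_-$ are graphs over the $x$-space near the origin, and globally so under global hypotheses. In economic terms, each initial stock $a$ has a price vector $b$ that places the economy on a *saddle path* to the steady state. Increasing returns destroy concavity in $x$. An opposing player, as in a zero-sum differential game, can destroy convexity in $p$ as well. We ask whether the inequality (2) produces saddle paths by itself.

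This is a weak hypothesis, since it restricts $G$ on only two $n$-planes. It holds for

$$G(x,p)=|p|^2-|x|^2+p\cdot R(x,p)x,$$

whatever the matrix function $R$. The region between a given state and the origin may therefore contain other rest points, invariant tori, and chaotic sets. We show that, subject to growth conditions, these block all saddle paths from that state only for a null set of parameters.

To state the results, let $H$ and $W$ be locally Lipschitz, and put

$$H_s=H-sW,\qquad 0\le s\le 1.$$

The assumptions are as follows.

**(A1)** Every $H_s$ satisfies (2).

**(A2)** $W\ge0$, $W(z)\to+\infty$ as $|z|\to\infty$, and $|\nabla H|+|\nabla W|\le C(1+W)$ a.e. for some constant $C$.

**(A3)** $H_1(x,p)/|p|\to+\infty$ as $|p|\to\infty$, uniformly for $x$ in bounded sets.

The functions

$$L_s(x,v)=\max_p\{p\cdot v-H_s(x,p)\}$$

are then finite, continuous, nonnegative, and nondecreasing in $s$, with $L_s(0,0)=0$. Set

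$$f_s(a)=\inf\Big\{\int_0^\tau L_s(\xi,\dot\xi)\,dt\ \Big|\ \tau>0,\ \xi\in C^1,\ \xi(0)=a,\ \xi(\tau)=0\Big\}.$$

Straight segments show that $f_s$ is finite and that $f_s(a)\to0$ as $a\to0$. Finally, let

$$m(s,a)=\inf\Big\{\int_0^\infty W(z(t))\,dt\ \Big|\ z\text{ is a trajectory of }H_s\text{ on }[0,\infty),\ x(0)=a\Big\},$$

with $\inf\emptyset=+\infty$.

**Theorem 1.1.** Under (A1)–(A3), one has

$$\int_0^1 m(s,a)\,ds\le f_1(a)\quad\text{for all }a\in R^n.\tag{3}$$

If $W$ vanishes only at the origin, the following also hold.

(a) For every $a\in R^n$ and almost every $s$, there exist $b_+$ and $b_-$ with $(a,b_\pm)\in K_\pm(H_s)$.

(b) For almost every $s$, the images of $K_+(H_s)$ and $K_-(H_s)$ under $(x,p)\mapsto x$ have full Lebesgue measure in $R^n$.

Equality can hold in (3). For $H=|p|^2$ and $W=|z|^2/2$, both sides equal $|a|^2/2$.

In Ref. 2, the sets $K_\pm$ are described by gradients of value functions. Part of this description survives for smooth families.

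**Theorem 1.2.** Assume (A1)–(A3). Suppose that $H$ and $W$ are $C^\infty$, that $W$ vanishes only at the origin, and that its Hessian there is positive definite. Then almost every $s$ has the following properties.

(a) There are locally Lipschitz functions $\varphi_\pm$ on $R^n$, zero at the origin and positive elsewhere, such that

$$(a,-\nabla\varphi_+(a))\in K_+(H_s),\qquad (a,\nabla\varphi_-(a))\in K_-(H_s)\qquad\text{for a.e. }a.$$

(b) There are open sets $U_\pm\subset R^n$ of full measure and a number $\kappa>0$ with the following property. For $a\in U_+$, $a'\in U_-$, and every sufficiently large $T$, some trajectory of $H_s$ satisfies $x(0)=a$, $x(T)=a'$, and

$$|z(t)|\le C'\big(e^{-\kappa t}+e^{-\kappa(T-t)}\big),\qquad 0\le t\le T,\tag{4}$$

where $C'$ does not depend on $T$.

**Corollary 1.1.** Let $G$ be locally Lipschitz and satisfy (2). Suppose that $|\nabla G|\le C(1+|z|^2)$ a.e., and that for each $r$ one has $G(x,p)\ge-C_r(1+|p|)$ when $|x|\le r$. Then, for every $\lambda>0$ and almost every $\alpha\in(0,\lambda)$, the Hamiltonian

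$$G-\alpha|x|^2+(\lambda-\alpha)|p|^2$$

has saddle paths from almost every state. If $G$ is $C^\infty$, the conclusions of Theorem 1.2 hold as well for almost every $\alpha$.

This follows on taking $H=G+\lambda|p|^2$ and $W=\lambda'|z|^2$, with $\lambda'$ running through a sequence that increases to $\lambda$.

The remaining two theorems concern a single Hamiltonian and have no exceptional sets.

**Theorem 1.3.** Let $G\in C^1$ satisfy (2), with $G(0,p)>0$ for $p\ne0$. Suppose that $|\nabla G|\le C(1+|z|)$ and that $G$ has the growth property in (A3). For every $a\in R^n$ and $\varepsilon>0$, there is a trajectory of $G$ on some interval $[0,T]$ with

$$x(0)=a,\qquad x(T)=0,\qquad |p(T)|<\varepsilon.$$

**Theorem 1.4.** Suppose that, in a neighborhood of the origin, $G$ is Lipschitz, satisfies (2), and has $G(0,p)>0$ for $p\neq0$. Then at least one of the following holds.

(i) Every neighborhood of the origin contains a trajectory, defined for all real $t$ and not identically zero, along which $G=0$.

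(ii) For each $r>0$, every sufficiently small $a$ is the state $x(0)$ of a trajectory on $[0,\infty)$ that stays in $|z|<r$ and tends to the origin. The same is true on $(-\infty,0]$.

Theorem 1.4 contains the existence of saddle paths in Theorem 1.1 of Ref. 2. For a concave–convex $G$, the subgradient inequalities give

$$(d/dt)(x\cdot p)\ge G(0,p)-G(x,0).$$

In the strict case, a complete trajectory in a small ball must therefore tend to the origin at both ends. Then $x\cdot p$ is constant and the trajectory is zero, so (i) fails.

Replacing $G(x,p)$ by $G(x,-p)$ carries $(x(t),p(t))$ into $(x(-t),-p(-t))$ and preserves our hypotheses. We therefore need only prove the assertions about $K_+$. Replacing $G(x,p)$ by $-G(p,x)$ gives parallel theorems with $x$ and $p$ exchanged.

When the Hamiltonian is convex in $p$, asymptotic trajectories can be found by minimization, as in Ref. 2 and in the work of Bolotin and Kozlov (Ref. 3). Without convexity, the closest result we know is that of Entov and Polterovich (Ref. 4, Section 1.4). They show that separation of the values of a smooth Hamiltonian on the two planes forces some trajectory to cross a spherical shell. This gives instability, but it neither prescribes the initial state nor gives convergence.

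Homoclinic trajectories of nonconvex systems were found by Cieliebak and Séré (Ref. 5) and by Lisi (Ref. 6). They use superquadratic or contact-type inequalities, through which the action controls the time spent away from the rest point. We assume no such inequality. Bernard (Ref. 7) studies homoclinics in families of energy levels. In turnpike theory, Trélat and Zuazua (Ref. 8) obtain estimates like (4) locally. Sakamoto and Zuazua (Ref. 9) derive them from the inclination lemma, assuming that the endpoints lie in the projections of the invariant manifolds. Theorem 1.2(b) uses their argument, and Theorem 1.1 supplies the assumption.

Our tools are the saddle point method of Rabinowitz (Ref. 10), in the form with two complementary subspaces used by Schechter (Ref. 11), and Struwe's monotonicity argument (Refs. 12–13). The functions $\varphi_\pm$ are limits of minimax selectors of the kind introduced by Chaperon, Sikorav, and Viterbo (see Ref. 14). The observation joining these tools is that (2) gives the *action* a minimax value bounded independently of the length of the time interval. The derivative of this value in $s$ then bounds $\int W\,dt$.

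Two examples mark the limits of Theorem 1.1. First, exceptional parameters occur even in the smooth case. Let $n=1$ and $W=|z|^2$. Take a smooth $g\ge0$ that vanishes exactly at $(1,-1)$ and equals $1$ outside a small disc about that point. The family

$$H_s=(p^2-x^2)g+(\tfrac12-s)W$$

satisfies the hypotheses of Theorem 1.2. For $s=\frac12$, the zero level consists of the two diagonals, and $(1,-1)$ is a rest point. No saddle path starts from a state $a\ge1$.

Second, the planes in (2) cannot be replaced by arbitrary complementary planes. For $n=2$ and $0<s\le1$, the Hamiltonian

$$2(x_1^2+p_1^2)-s|z|^2$$

is positive definite on one 2-plane and negative definite on a complementary one. Yet $|z|$ is conserved, so $K_\pm=\{0\}$.

We assert neither uniqueness nor optimality of the trajectories. We do not know whether the projections in Theorem 1.1(b) are all of $R^n$ for almost every $s$.

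Section 2 constructs the minimax values. Theorem 1.1 is proved in Section 3, Theorem 1.2 in Section 4, and Theorems 1.3 and 1.4 in Section 5.

## 2. Minimax Values of the Discrete Action

We begin with the form of the monotonicity argument that we need.

Let $X$ and $Y$ be Euclidean spaces, and let $A_0$ and $B$ be locally Lipschitz on $X\times Y$. Suppose that $B\ge0$ and that its sublevel sets are compact. Put $A_s=A_0+sB$. Let $\Gamma$ be the class of continuous maps $\gamma=(\gamma_X,\gamma_Y):Y\to X\times Y$ for which $\gamma_Y(y)-y$ is bounded, and define

$$c(s)=\inf_{\gamma\in\Gamma}\ \sup_{y\in Y}A_s(\gamma(y)),\qquad0\le s\le1.\tag{5}$$

**Proposition 2.1.** Suppose that $A_0\ge0$ on $X\times\{0\}$ and that $A_1$ is bounded above on some set $\{\xi\}\times Y$. Then $c$ is finite and nondecreasing, and

$$0\le c(s)\le\sup_yA_s(\xi,y)\quad\text{for every }\xi\in X.\tag{6}$$

If $c$ is differentiable at $s\in(0,1)$, there is a point $u$ with

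$$0\in\partial A_s(u),\qquad A_s(u)=c(s),\qquad B(u)\le c'(s).\tag{7}$$

*Proof.* For $\gamma\in\Gamma$, the bounded map $y\mapsto y-\gamma_Y(y)$ has a fixed point by Brouwer's theorem. Thus the image of $\gamma$ meets $X\times\{0\}$, and $c\ge0$. The maps $y\mapsto(\xi,y)$ give the upper bound. Monotonicity follows from $B\ge0$.

Write $c=c(s)$ and $c'=c'(s)$, and suppose that no point satisfies (7). The critical set of $A_s$ is closed. Hence, for some $\varepsilon>0$, it misses the compact set

$$D=\{u\mid B(u)\le c'+3\varepsilon,\ |A_s(u)-c|\le\varepsilon\}.$$

By separation and upper semicontinuity of $\partial A_s$, each point of $D$ has a neighborhood and a vector $v$ such that $\zeta\cdot v\le-1$ for all generalized gradients $\zeta$ at points of that neighborhood. Multiply finitely many such vectors by nonnegative smooth functions, compactly supported in the corresponding neighborhoods, whose sum is positive on $D$. Adding them gives a smooth vector field. Its time-one map $\Phi$ is the identity outside a compact set, and for some $\eta>0$,

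$$A_s\circ\Phi\le A_s\ \text{ everywhere},\qquad A_s\circ\Phi\le A_s-\eta\ \text{ on }D.$$

Choose $\delta\in(0,1-s)$ so small that

$$c(s+\delta)\le c+(c'+\varepsilon)\delta,\qquad (c'+2\varepsilon)\delta<\min\{\varepsilon,\eta\}.$$

Take $\gamma\in\Gamma$ with $\sup A_{s+\delta}\circ\gamma\le c+(c'+2\varepsilon)\delta$. Every $u\in\gamma(Y)$ then satisfies

$$A_s(u)\le c+\delta\,(c'+2\varepsilon-B(u))<c+\varepsilon.$$

If $u\in D$, we get $A_s(\Phi(u))\le c+(c'+2\varepsilon)\delta-\eta$. If $u\notin D$, then either $B(u)>c'+3\varepsilon$ or $A_s(u)<c-\varepsilon$. In both cases, $A_s(\Phi(u))\le c-\varepsilon\delta$. Thus $\sup A_s\circ\Phi\circ\gamma<c$, although $\Phi\circ\gamma\in\Gamma$. This is a contradiction. ∎

Assume (A1)–(A3) from now until the end of Section 4. Fix $a\in R^n$, a step $h\in(0,1]$, and an integer $N\ge2$ with $Nh\ge1$. Let $X$ have coordinates $x_1,\dots,x_{N-1}\in R^n$, and let $Y$ have coordinates $p_1,\dots,p_N\in R^n$. Put $x_0=a$, $x_N=0$, and $z_k=(x_k,p_k)$. Define

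$$A_s=\sum_{k=1}^N\big[p_k\cdot(x_k-x_{k-1})-hH_s(z_k)\big],\qquad B=h\sum_{k=1}^NW(z_k).\tag{8}$$

By (A1), $A_0\ge0$ when all $p_k$ vanish. Also,

$$\sup_{p_1,\dots,p_N}A_s=h\sum_{k=1}^NL_s\big(x_k,(x_k-x_{k-1})/h\big)<\infty.\tag{9}$$

The sublevel sets of $B$ are compact by (A2), so Proposition 2.1 applies. Denote the value (5) by $c_{h,N}(a,s)$.

**Proposition 2.2.** The limit $c_h=\lim_{N\to\infty}c_{h,N}$ exists and is approached monotonically from above. Along some sequence $h_i\to0$, the functions $c_{h_i}$ converge pointwise on $R^n\times[0,1]$ to a function $\varphi$. This function is locally Lipschitz in $a$, nondecreasing in $s$, and satisfies

$$0\le\varphi(a,s)\le f_s(a).\tag{10}$$

*Proof.* A map $\gamma$ for $N$ steps gives one for $N+1$ steps if we hold $x_N=0$ and take $p_{N+1}$ as an additional free parameter. The new term of the action is $-hH_s(0,p_{N+1})\le0$. Hence $c_{h,N+1}\le c_{h,N}$.

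Similarly, let $a=\xi_0,\xi_1,\dots,\xi_j=\tilde a$. We can place $j$ steps in front of a map $\gamma$ for the state $\tilde a$, holding $x_k=\xi_k$ and leaving $p_1,\dots,p_j$ free. This gives

$$c_h(a,s)\le h\sum_{k=1}^jL_s\big(\xi_k,(\xi_k-\xi_{k-1})/h\big)+c_h(\tilde a,s).\tag{11}$$

Take equally spaced points with $j=\lceil|a-\tilde a|/h\rceil$. For $|a|,|\tilde a|\le r$, we obtain

$$|c_h(a,s)-c_h(\tilde a,s)|\le(|a-\tilde a|+h)\max_{|x|\le r,\ |v|\le1}L_1(x,v).\tag{12}$$

By (6) and (9), $c_h(0,s)=0$. Apply (11) with $\xi_k=\xi(kh)$, where $\xi$ is an arc admitted in the definition of $f_s(a)$, extended by zero. The sums converge to the integral, so $\limsup_{h\to0}c_h(a,s)\le f_s(a)$.

Helly's theorem and a diagonal argument give $h_i\to0$ such that $c_{h_i}(a,\cdot)$ converges pointwise for every rational $a$. By (12), it converges for every $a$, and the limit is locally Lipschitz in $a$. ∎

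## 3. Passage to Continuous and Infinite Time

Consider a critical point of the action (8). By the sum and chain rules (Ref. 1, Section 2.3), there are $(w_k,v_k)\in\partial H_s(z_k)$ such that $x_k-x_{k-1}=hv_k$ for $k\le N$ and $p_k-p_{k+1}=hw_k$ for $k<N$. Define $p_{N+1}=p_N-hw_N$. Then

$$h^{-1}(p_k-p_{k+1},\,x_k-x_{k-1})\in\partial H_s(z_k),\qquad k=1,\dots,N.\tag{13}$$

We call the piecewise linear function on $[0,Nh]$ with $z(kh)=(x_k,p_{k+1})$ an *$h$-arc* of $H_s$, and we call $B$ its *cost*. Time translates are included. A *0-arc* is a trajectory on a closed interval of length at least $1$, and its cost is $\int W(z)\,dt$.

**Proposition 3.1.** (i) For each $M$, the $h$-arcs of cost at most $M$ are uniformly bounded and uniformly Lipschitz, for all $h,s\in[0,1]$.

(ii) Let $z^i$ be $h_i$-arcs of $H_{s_i}$ with bounded costs, on intervals containing $0$. Suppose that $h_i\to0$ and $s_i\to s$. Along a subsequence, the intervals converge, and the arcs converge locally uniformly to a trajectory of $H_s$. Its cost is at most the lower limit of their costs. Values at finite endpoints converge as well.

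(iii) Along a trajectory of finite cost, $W(z(t))\to0$ at each infinite end of its interval.

*Proof.* By (A2), every element of $\partial H_s(z)$ has norm at most $C(1+W(z))$. For $h>0$, (13) gives

$$|z_{k+1}-z_k|\le Ch\big(2+W(z_k)+W(z_{k+1})\big).$$

Each index lies in a block of $j=\lceil1/h\rceil$ consecutive indices, and $1\le jh\le2$. Some index of the block has $W(z_k)\le M$, and the variation over the block is at most $C(4+2M)$. Since $\{W\le M\}$ is compact, the points $z_k$ are uniformly bounded. By (13), so are the slopes, and the arc is within $O(h)$ of $z_k$ on its $k$th step. For $h=0$, use unit intervals in place of blocks. This proves (i).

For (ii), extend the arcs by constants and apply the Arzelà–Ascoli theorem. The map $(s,z)\mapsto\partial H_s(z)$ has compact convex values. It is upper semicontinuous, because $\partial H_{s'}\subset\partial H_s+(s-s')\partial W$. The derivatives of the arcs converge weakly on bounded intervals, so Mazur's lemma shows that the limit satisfies (1) for $H_s$. The costs converge on bounded intervals, and $W\ge0$ gives the stated inequality.

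For (iii), the function $W(z(t))$ is nonnegative, integrable, and Lipschitz by (i). ∎

In particular, $m$ is lower semicontinuous in $(s,a)$, and its infimum is attained when finite.

**Proposition 3.2.** Fix $a$. There is a nonnegative measurable function $\nu$ with

$$\int_0^s\nu(\sigma)\,d\sigma\le\varphi(a,s),\qquad0\le s\le1,\tag{14}$$

and with the following property. For almost every $s$, there is a sequence of critical points of actions (8) along which

$$h\to0,\qquad Nh\to\infty,\qquad A_s\to\varphi(a,s),\qquad\limsup B\le\nu(s)<\infty.\tag{15}$$

*Proof.* By dominated convergence, we can choose $N_i\ge (i+1)/h_i$ so that $\tilde c_i=c_{h_i,N_i}(a,\cdot)$ is within $2^{-i}$ of $c_{h_i}(a,\cdot)$ in $L^1(0,1)$. Then $\tilde c_i(s)\to\varphi(a,s)$ for almost every $s$.

Each $\tilde c_i$ is nondecreasing and nonnegative. Put $\nu=\liminf_i\tilde c_i'$. Fatou's lemma gives

$$\int_0^s\nu\le\liminf_i\,\big(\tilde c_i(s)-\tilde c_i(0)\big)\le\varphi(a,s)$$

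for almost every $s$. Approximation from below and the monotonicity of $\varphi$ extend this to every $s$.

For almost every $s$, all the $\tilde c_i$ are differentiable at $s$, their values converge to $\varphi(a,s)$, and $\nu(s)<\infty$. Apply Proposition 2.1 along a subsequence on which $\tilde c_i'(s)\to\nu(s)$. ∎

**Proof of Theorem 1.1.** By Proposition 3.1(ii), the arcs in (15) have a limit that is a trajectory of $H_s$ on $[0,\infty)$. It has $x(0)=a$ and cost at most $\nu(s)$. Thus $m(s,a)\le\nu(s)$ for almost every $s$. By (10) and (14),

$$\int_0^sm(\sigma,a)\,d\sigma\le\varphi(a,s)\le f_s(a).\tag{16}$$

The case $s=1$ is (3).

If $W$ vanishes only at the origin, every trajectory of finite cost on $[0,\infty)$ tends to the origin, by Proposition 3.1(i) and (iii). This gives (a). The Borel set $\{m=+\infty\}$ has a null section for each $a$, so Fubini's theorem gives (b). ∎

## 4. Gradient Selections and Turnpikes

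In this section the hypotheses of Theorem 1.2 are in force, and $0<s<1$. By (A1),

$$H_s(x,0)\le-sW(x,0),\qquad H_s(0,p)\ge(1-s)W(0,p).\tag{17}$$

The origin is thus a critical point at which the $xx$-block of the Hessian is negative definite and the $pp$-block is positive definite. In the quadratic part of $p\cdot\nabla_pH_s-x\cdot\nabla_xH_s$, the mixed terms cancel. Hence there are $r,\kappa>0$, depending on $s$, such that

$$(d/dt)(x\cdot p)\ge\kappa|z|^2\quad\text{when }|z|\le r.\tag{18}$$

The same inequality holds for the linearized system. That system therefore has no nonzero periodic or constant solution, and the origin is hyperbolic.

By the stable manifold theorem, $K_\pm=K_\pm(H_s)$ are smooth immersed $n$-manifolds in $\{H_s=0\}$. Each is a countable union of embedded discs. Define smooth functions on them by

$$S_+(z)=\int_0^\infty p\cdot\dot x\,dt,\qquad S_-(z)=\int_{-\infty}^0p\cdot\dot x\,dt,$$

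integrating along the trajectory through $z$. The first variation formula for the action gives

$$dS_+=-p\cdot dx\ \text{ on }K_+,\qquad dS_-=p\cdot dx\ \text{ on }K_-.\tag{19}$$

In particular, both manifolds are Lagrangian.

For $z\in K_+\cap K_-$, the number $S_+(z)+S_-(z)$ is the action of a homoclinic trajectory. Let $\Sigma_s$ be the set of finite sums of such numbers, including $0$. In passing to infinite time, part of the minimax value may be carried off by homoclinic trajectories. The next two propositions show that this does not affect its gradient.

**Proposition 4.1.** The set $\Sigma_s$ has measure zero in $R$.

*Proof.* Let discs $D_+\subset K_+$ and $D_-\subset K_-$ meet at $z$. Choose a Lagrangian plane transverse to both tangent planes at $z$, and take linear symplectic coordinates $(x',p')$ in which it is $\{x'=0\}$. Near $z$, the discs are graphs $p'=\nabla F_\pm(x')$, with $F_\pm$ smooth.

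The form $p\cdot dx-p'\cdot dx'$ is exact. It follows from (19) that, on $D_+\cap D_-$ near $z$,

$$S_++S_-=F_--F_++\text{const}.$$

These intersection points correspond to critical points of the right side. By second countability, all homoclinic actions are therefore critical values of countably many $C^\infty$ functions on open subsets of $R^n$.

A sum of $k$ such values is a critical value of the sum of $k$ of these functions, taken in independent variables. Sard's theorem completes the proof. ∎

**Proposition 4.2.** For every $a$ and almost every $s$, there is a $b$ such that

$$(a,b)\in K_+(H_s),\qquad\varphi(a,s)-S_+(a,b)\in\Sigma_s.\tag{20}$$

*Proof.* Take the sequence (15). Denote its arcs by $z^i$, their intervals by $[0,T_i]$, and a bound on their costs by $M$. Put

$$E(z)=\tfrac12z\cdot\nabla H_s(z)-H_s(z).$$

Then $E(z)=O(|z|^3)$, so $E/W\to0$ at the origin. Summation by parts, using (13), $x_0=a$, and $x_N=0$, gives

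$$A_s=h\sum_{k=1}^NE(z_k)-\tfrac12a\cdot p_1.\tag{21}$$

We decompose the arcs as is usual in homoclinic problems (compare Ref. 15), passing to subsequences as needed. Put $t_i^0=0$. The arcs converge to a trajectory $\zeta^0$ starting at a point $(a,b)\in K_+$, and $p_1\to b$.

Suppose that $t_i^0,\dots,t_i^j$ have been chosen. Suppose also that, along some subsequence, there are times $t_i\in[0,T_i]$ such that $|t_i-t_i^l|\to\infty$ for each $l\le j$, while $|z^i(t_i)|$ stays away from zero. Put $t_i^{j+1}=t_i$, and let $\zeta^{j+1}$ be a limit of $z^i(t_i+\cdot)$. It is a nonzero trajectory of finite cost, and it lies in $K_-$.

If its interval had a finite right endpoint, it would end at a point $(0,p)$ with $H_s(0,p)=0$. By (17), this point is the origin, contrary to uniqueness of solutions. Thus $\zeta^{j+1}$ is homoclinic.

By (18), each nonzero homoclinic trajectory leaves the ball $|z|\le r$. The uniform Lipschitz bound then gives a fixed positive lower bound for the cost of each $\zeta^l$ with $l\ge1$. These costs sum to at most $M$, so the process stops, say with $\zeta^J$.

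Since it has stopped, for each $\delta>0$ there is a $\rho$ with the following property. For all large $i$, one has $|z^i(t)|\le\delta$ whenever $t$ is at distance at least $\rho$ from $t_i^0,\dots,t_i^J$. For large $i$, these times contribute to the sum in (21) at most

$$M\sup_{0<|z|\le2\delta}|E(z)|/W(z)$$

in absolute value, and this tends to zero with $\delta$. On the remaining intervals, the Riemann sums converge. Therefore

$$\varphi(a,s)=\sum_{l=0}^J\int E(\zeta^l)\,dt-\tfrac12a\cdot b.$$

Along a trajectory of zero energy,

$$E=p\cdot\dot x-\tfrac12(d/dt)(x\cdot p).$$

The term with $l=0$ is thus $S_+(a,b)+\frac12a\cdot b$, and the other terms are homoclinic actions. ∎

**Proof of Theorem 1.2.** The sets $\{(s,z)\mid z\in K_\pm(H_s)\}$ are Borel, as are the functions $S_\pm$ on them and the function $\varphi$. The pairs $(a,s)$ for which (20) has a solution thus form a countable union of projections of Borel sets, which is Lebesgue measurable. By Fubini's theorem, for almost every $s$, (20) has a solution for almost every $a$. Fix such an $s$.

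Consider the points at which the projection of $K_+$ to the $x$-space is a local diffeomorphism. By (19), they are covered by countably many graphs

$$p=-\nabla S_j(x),\qquad x\in U_j,$$

where $U_j$ is open and $S_j$ represents $S_+$ on the graph. By Sard's theorem, almost every $a$ is a regular value of the projection. Hence almost every $a$ belongs to one of the sets

$$Z_j=\{a\in U_j\mid\varphi(a,s)-S_j(a)\in\Sigma_s\}.$$

By the coarea formula, the gradient of a locally Lipschitz function vanishes almost everywhere on the inverse image of a null set. Proposition 4.1 therefore gives $\nabla_a\varphi=\nabla S_j$ almost everywhere on $Z_j$.

Take $\varphi_+=\varphi(\cdot,s)$. It vanishes at $0$ by (10). It is positive elsewhere by (16), since $m(\sigma,a)>0$ for $a\ne0$. This proves (a).

For (b), let $U_+=\bigcup_jU_j$, and define $U_-$ in the same way from $K_-$. For $a\in U_+$, the plane $\{x=a\}$ meets $K_+$ transversally at some point. After a fixed time $t_0$, a small disc in this plane becomes a disc $D$ transverse to the local stable manifold, inside $|z|<r$. Likewise, after time $-t_0$, a small disc in $\{x=a'\}$ becomes a disc $D'$ transverse to the local unstable manifold.

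We now use the inclination lemma (Ref. 16, Chapter 2). The time-$t$ image of $D$, formed from trajectories staying in $|z|<r$, contains a disc that converges in $C^1$ to a local unstable disc as $t\to\infty$. The time-$(-t)$ image of $D'$ similarly approaches a local stable disc. The two limiting discs meet transversally, so the images intersect for all large $t$.

With $T=2t_0+2t$, we obtain trajectories from $x=a$ to $x=a'$ for all large $T$. They are bounded independently of $T$ and lie in $|z|\le r$ on $[t_0,T-t_0]$.

On that interval, (18) shows that $q=x\cdot p$ satisfies $\dot q\ge2\kappa|q|$. Integrating forward from times when $q>0$, and backward from times when $q<0$, gives

$$|q(t)|\le r^2\big(e^{-2\kappa(t-t_0)}+e^{-2\kappa(T-t_0-t)}\big).$$

Also, on each unit subinterval,

$$\kappa\int_t^{t+1}|z|^2\le|q(t)|+|q(t+1)|.$$

Since $|\dot z|\le\text{const}\,|z|$ in the ball, these inequalities imply (4) on $[t_0,T-t_0]$. Increasing $C'$ covers the two end intervals. ∎

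## 5. Results for a Single Hamiltonian

To remove the perturbation, we choose a $W$ that is essentially a function of the Hamiltonian. Such a perturbation changes only the speed along trajectories. Let

$$\psi(e)=e^2/(1+e^2).$$

Then $0\le\psi(e)\le\min\{1,|e|/2\}$, $\psi'(0)=0$, and $|\psi'|<2/3$.

**Proof of Theorem 1.3.** Choose a smooth $\theta\ge0$ with $|\nabla\theta|\le1$, such that $\theta=0$ for $|z|\le1$ and $\theta=|z|-2$ for large $|z|$. Choose $\delta_0>0$ so that $\delta_0\theta(0,p)\le G(0,p)/2$ for all $p$. For $0<\delta\le\delta_0$, the pair

$$H=G,\qquad W=\psi(G)+\delta\theta$$

satisfies (A1)–(A3), with a constant $C$ depending on $\delta$.

Let $L$ be the function $L_1$ for $\delta=\delta_0$. It dominates the functions $L_1$ for smaller $\delta$. Put

$$M=1+\max_{0\le t\le1}L(ta,-a),$$

and fix an integer $T\ge2M$.

Take $h=1/j$ and $N=jT$. In (6) and (9), use the path that goes straight from $a$ to $0$ in $j$ steps and then rests. This gives $c_{h,N}(a,1)\le M-1$. At some $s$, the derivative of $c_{h,N}(a,\cdot)$ is therefore at most $M$. Apply Proposition 2.1, and let $j\to\infty$ in Proposition 3.1. We obtain $s_\delta\in[0,1]$ and a trajectory $z_\delta$ of $G-s_\delta W$ with

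$$x_\delta(0)=a,\qquad x_\delta(T)=0,\qquad\int_0^T\psi(G(z_\delta))\,dt\le M.\tag{22}$$

At some time, $\psi(G(z_\delta))\le\frac12$, and so $G(z_\delta)\le1$. The function $G-s_\delta W$ is $C^1$ and hence constant along $z_\delta$. Consequently,

$$G(z_\delta(0))-1-\delta_0|z_\delta(0)|\le1.$$

Superlinearity bounds $p_\delta(0)$ independently of $\delta$. The vector fields have linear growth uniformly in $\delta$, so Gronwall's inequality bounds $z_\delta$ and $\dot z_\delta$ on $[0,T]$.

Let $\delta\to0$ along a suitable sequence. The limit is a trajectory of $G-s\psi(G)$, for some $s\in[0,1]$, and it satisfies (22). Its velocity is $1-s\psi'(G)$ times the Hamiltonian vector field of $G$. Thus $G$ has a constant value $e$ along it, and a linear change of time makes it a trajectory of $G$.

Its endpoint $(0,p)$ satisfies $G(0,p)=e$, and (22) gives $\psi(e)\le M/T$. The function $G(0,\cdot)$ is coercive and vanishes only at $0$. Hence $|p|<\varepsilon$ when $T$ is large. ∎

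**Proof of Theorem 1.4.** We first check that $0\in\partial G(0,0)$. Otherwise, $G$ would increase strictly in some fixed direction $(v,w)$ near the origin. Then $G(tv,0)>G(0,-tw)$ for small $t>0$, contrary to (2).

Suppose that (i) fails. Choose a closed ball $D$ about the origin such that the hypotheses hold on a larger open ball, and such that the only complete trajectory in

$$Z=D\cap\{G=0\}$$

is zero. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in the larger ball and equal to $1$ near $D$. Put

$$H=\chi G+(1-\chi)(|p|^2-|x|^2),\qquad W=\varepsilon\big(\psi(H)+\operatorname{dist}(z,D)^2\big).$$

Then $H$ satisfies (2), with $H(0,p)>0$ for $p\ne0$. For sufficiently small $\varepsilon\in(0,\frac12]$, we have $W(0,p)\le H(0,p)$, and (A1)–(A3) hold. The zero set of $W$ is $Z$. On $Z$ we have $\partial W=\{0\}$, and hence $\partial H_s=\partial G$.

We claim that a trajectory of $H_s$ with zero cost is identically zero in either of two cases:

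- it is defined on all of $R$;
- it is defined on $[t_*,\infty)$ and has $x(t_*)=0$.

In both cases it is a trajectory of $G$ in $Z$. The first case follows from the choice of $D$. In the second, $G(0,p(t_*))=0$ forces $z(t_*)=0$. Extending the trajectory by zero reduces it to the first case.

For each $a\ne0$, inequality (3) supplies a parameter $s_a$ and a trajectory $z_a$ of $H_{s_a}$ on $[0,\infty)$, with $x_a(0)=a$ and cost at most $f_1(a)+|a|$. This bound tends to zero with $a$. We deduce that

$$\sup_{t\ge0}|z_a(t)|\to0\quad\text{as }a\to0.\tag{23}$$

Otherwise, there would be $a_i\to0$ and times $t_i$ with $|z_{a_i}(t_i)|$ bounded away from zero. By Proposition 3.1(ii), the translates $z_{a_i}(t_i+\cdot)$ would have a nonzero limit of zero cost. It would fall under one of the two cases above, which is impossible.

For fixed $a$, every limit of translates $z_a(t_i+\cdot)$ with $t_i\to\infty$ is complete and has zero cost. Thus $z_a(t)\to0$ as $t\to\infty$.

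By (23), when $a$ is small, $z_a$ lies in the interior of $D$ and in $|z|<r$. There the chain rule gives

$$\partial H_s\subset\big(1-s\varepsilon\psi'(G)\big)\,\partial G.$$

The factor is continuous and lies between $\frac12$ and $\frac32$. A change of time therefore turns $z_a$ into a trajectory of $G$ on $[0,\infty)$ with the properties required in (ii). ∎
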